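\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Olip}{\Omega_{\rm lip}}
\newcommand{\Olsc}{\Omega_{\rm lsc}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} \emph{#2}\par\smallskip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Maximum principle with lower semicontinuous mixed constraints]
{A Nonsmooth Maximum Principle under State and Mixed Constraints --
Lower Semicontinuous Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
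\subjclass[2020]{Primary 49K15, 49K21; Secondary 49J52, 34A60}
\keywords{Weierstrass condition, Euler inclusion, mixed constraints, state constraints}

\begin{document}

\begin{abstract}
We prove a nonsmooth maximum principle for problems with state and mixed constraints
in which the Lipschitz and bounded slope hypotheses are imposed only near the optimal
control. The partially convexified Euler inclusion holds together with the Weierstrass
condition at every control around which the mixed constraint is merely lower
semicontinuous and the dynamics are merely continuous. The velocity sets need be neither
convex nor bounded. The endpoint set is required to be strictly regular, as convex and
smooth sets are. For an arbitrary closed endpoint set the Weierstrass condition holds at
controls where the data are Lipschitz, and we show that no weaker concave modulus of
continuity suffices.
\end{abstract}

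\maketitle

\section{Introduction}

This paper concerns the range of validity of the Weierstrass condition in the nonsmooth
maximum principle for the problem
\[
(P)\quad\left\{
\begin{array}{ll}
\text{Minimize } l(x(a),x(b)) \text{ subject to}\\[1mm]
\dot x(t)=f(t,x(t),u(t)) & \text{a.e. } t\in[a,b],\\
(x(t),u(t))\in S(t) & \text{a.e. } t\in[a,b],\\
h(t,x(t))\le 0 & \text{for all } t\in[a,b],\\
(x(a),x(b))\in E.
\end{array}\right.
\]
Here $f$ maps $[a,b]\times\R^n\times\R^m$ into $\R^n$, the functions $h$ and $l$ are real
valued, $S(t)\subset\R^n\times\R^m$ and $E\subset\R^{2n}$. We write
$S(t,x)=\{u:(x,u)\in S(t)\}$.

An \emph{admissible process} consists of an absolutely continuous $x$ and a measurable $u$
obeying the constraints. An admissible process $(\xb,\ub)$ is a
\emph{$W^{1,1}$ local minimum} if there is $\eps>0$ such that no admissible process with
$\|x-\xb\|_\infty\le\eps$ and $\|\dot x-\dot{\xb}\|_1\le\eps$ has lower cost. Strong local
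minima have this property. Our \emph{basic hypotheses} are that $f$ and the graph of $S$
are $\mathcal L\times\mathcal B$ measurable, that the sets $S(t)$ and $E$ are closed, and
that $l$ is locally Lipschitz.

Biswas and de Pinho \cite{BdP11}, building on \cite{CdP10}, obtained a maximum principle
for strong local minima of $(P)$. They assumed convex velocity sets, integrably bounded
control sets, lower semicontinuity of $S(t,\cdot)$ at $\xb(t)$, and Lipschitz and bounded
slope conditions at \emph{all} control values. They removed convexity in \cite{BdP15}.
Boccia, de Pinho and Vinter \cite{BdPV16} gave stratified conditions, based on
\cite{Cla05,BBV13}, in which the Weierstrass condition is asserted on the region where the
Lipschitz and bounded slope hypotheses hold; see also \cite{LY16}. For differential
inclusions, Ioffe extended the Weierstrass condition to all velocities at which the
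inclusion is pseudo-Lipschitz (\cite{Iof19}; see also \cite{Iof24,BV24}). All these results
need Lipschitz behavior at the control that is compared with $\ub(t)$.

A different line of work starts from the observation, due to {\L}ojasiewicz and developed
by Sussmann \cite{Sus94,Sus05}, that in the classical maximum principle the comparison
vector fields need only be continuous. These results are proved by fixed point arguments.
They are stated in terms of a single valued reference vector field, and so do not give the
Euler inclusion for a set $S(t)$. Bressan \cite{Bre07} and Sussmann \cite{Sus06} showed that
there are real obstacles to combining the two lines.

Here we combine them for $(P)$. Assuming Lipschitz and bounded slope conditions only near
$\ub(t)$, we find one set of multipliers that satisfies the partially convexified Euler
inclusion, and the Weierstrass condition at every control around which $S(t,\cdot)$ is lower
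semicontinuous and $f$ is continuous. This is part (B) of Theorem~\ref{main}. To our
knowledge it is new even without state constraints. It requires a mild regularity property
of $E$, and Section~\ref{sharp} shows that some such property is indispensable. Part (A) of
the theorem treats arbitrary closed sets $E$ and Lipschitz comparison controls. That part
is in substance known from the works cited above. We include it because it needs only one
additional step, and with it the theorem contains that of \cite{BdP11}.

The proof follows the pattern of Ioffe's optimality alternative \cite{Iof19b}: either there
is an abnormal multiplier, or an exact penalization holds. Ekeland's principle, the usual
source of the penalization, is not adequate for non-Lipschitz comparison controls. The new
ingredient is a deformation argument, modeled on those of critical point theory. It shows
that in the absence of abnormal multipliers the violation of the constraints can be reduced
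\emph{continuously} with respect to perturbations. Schauder's theorem then absorbs the
non-Lipschitz part of the dynamics.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, and $d_A$ for the
distance to a set $A$, with $d_\emptyset=+\infty$. For a continuous $x\colon[a,b]\to\R^n$ we
put $\hat x=(x(a),x(b))$. Measures are finite, nonnegative and Borel. A \emph{modulus} is a
nondecreasing function $\varpi\colon[0,\infty)\to[0,\infty)$ with $\varpi(0+)=0$.

The proximal, limiting and Clarke normal cones are $N^P$, $N^L$ and $N^C$. The limiting and
Clarke subdifferentials are $\partial^L$ and $\partial^C$. We use their standard calculus,
Lebourg's mean value theorem, Ekeland's principle, and the measurable projection and
selection theorems; see \cite{Cla83,RW98,Vin00}. In particular, if $\phi$ is lower
semicontinuous and $\psi$ is $c$-Lipschitz near $z$, then
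$\partial^L(\phi+\psi)(z)\subset\partial^L\phi(z)+c\B$.

We also use the following consequence of Mazur's lemma. If $g_i\to g$ weakly in $L^1$, and
for almost every $t$ the distance from $g_i(t)$ to a closed convex set $C(t)$ tends to zero,
then $g(t)\in C(t)$ almost everywhere.

\section{Auxiliary Results}\label{aux}

We rely on three known theorems.

\begin{theorem}[{\cite[Chapter IV]{War72}}]\label{warga}
Let $\Gamma$ be a measurable multifunction from $[a,b]$ to the nonempty closed subsets of a
compact metric space. Consider the measurable families $(\nu_t)$ of probability measures
with $\nu_t(\Gamma(t))=1$ a.e. Give this convex set the weakest topology in which
$\nu\mapsto\int_a^b\!\int g(t,\omega)\,\nu_t(d\omega)\,dt$ is continuous for every
integrably bounded Carath\'eodory function $g$. Then it is compact and metrizable, and the
measurable selections of $\Gamma$, viewed as families of Dirac measures, are dense in it.
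\end{theorem}

\begin{theorem}[\cite{Fry83}]\label{frysz}
A lower semicontinuous multifunction from a compact metric space to the nonempty closed
decomposable subsets of $L^1([a,b];\R^m)$ has a continuous selection. (A set is decomposable
if, along with $g_1$ and $g_2$, it contains $1_Ag_1+(1-1_A)g_2$ for all measurable $A$.)
\end{theorem}

\begin{theorem}[\cite{Sio58}]\label{minimax}
If $X,Y$ are compact convex subsets of topological vector spaces and $\Lambda$ is continuous
on $X\times Y$, convex on $X$ and concave on $Y$, then
$\min_X\max_Y\Lambda=\max_Y\min_X\Lambda$.
\end{theorem}

Fix an admissible process $(\xb,\ub)$, a number $\eps\in(0,1]$ and a measurable function
$k_S\colon[a,b]\to(0,\infty)$. Define
\[
S_\eps(t)=\{(x,u)\in S(t):\ |x-\xb(t)|\le\eps,\ |u-\ub(t)|\le\eps k_S(t)\}.
\]
The next two hypotheses are those of \cite{CdP10} for the radius $\eps k_S(t)$. They say
nothing about controls far from $\ub(t)$.

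\begin{itemize}
\item[\bf{[L]}] There are measurable $k_x,k_u\ge0$, with $k:=k_x+k_Sk_u$ integrable, such
that for almost every $t$ and all $(x_1,u_1),(x_2,u_2)\in S_\eps(t)$,
\[
|f(t,x_1,u_1)-f(t,x_2,u_2)|\le k_x(t)|x_1-x_2|+k_u(t)|u_1-u_2|.
\]
\item[\bf{[BS]}] For almost every $t$, if $(x,u)\in S_\eps(t)$ and
$(\alpha,\beta)\in N^P_{S(t)}(x,u)$, then $|\alpha|\le k_S(t)|\beta|$.
\end{itemize}

For $q\in\R^n$ let $\phi_{t,q}$ equal $-\langle q,f(t,\cdot,\cdot)\rangle$ on $S(t)$ and
$+\infty$ elsewhere. The Euler inclusion will involve the set
\[
\cE(t,q)=\co\{\alpha:\ (\alpha,0)\in\partial^L\phi_{t,q}(\xb(t),\ub(t))\}.
\]

Take $x-\xb(t)$ and $(u-\ub(t))/k_S(t)$ as new variables and subtract $\dot{\xb}(t)$ from
$f$. This leaves $\cE$ unchanged. We call the resulting data \emph{normalized}. For them
$\xb=0$, $\ub=0$, $k_S=1$ and $f(t,0,0)=0$, and $f(t,\cdot,\cdot)$ is $k(t)$-Lipschitz on
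$S(t)\cap\eps\B$. The next two lemmas concern normalized data and hold for almost every $t$.
The first is a form of Clarke's bounded slope theorem \cite{Cla05}.

\begin{lemma}\label{aubin}
If $(y,w)\in S(t)$, $|(y,w)|\le\eps/8$ and $|x|\le\eps/8$, then $d_{S(t,x)}(w)\le2|x-y|$.
\end{lemma}

\begin{proof}
Let $(y',w')$ minimize $2|y'-x|+|w'-w|$ over $S(t)$. The minimum is at most
$2|x-y|\le\eps/2$, so $|(y',w')|<\eps$. If $y'\ne x$, Fermat's rule gives
$(\alpha,\beta)\in N^L_{S(t)}(y',w')$ with $|\alpha|=2$ and $|\beta|\le1$. This is
impossible, since [BS] passes to limiting normals. Hence $y'=x$.
\end{proof}

\begin{lemma}\label{euler}
\begin{itemize}
\item[(a)] If $z_i\to0$ in $S(t)$, $q_i\to q$, and
$\partial^L\phi_{t,q_i}(z_i)\ni(\alpha_i,\beta_i)\to(\alpha,0)$, then
$(\alpha,0)\in\partial^L\phi_{t,q}(0)$.
\item[(b)] $\cE(t,q)\subset2k(t)|q|\B$, and $\cE(t,\cdot)$ has closed graph.
\end{itemize}
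\end{lemma}

\begin{proof}
The restriction of $\langle q-q',f(t,\cdot,\cdot)\rangle$ to $S(t)\cap\eps\B$ has a
$k(t)|q-q'|$-Lipschitz extension. Hence
\[
\partial^L\phi_{t,q'}(z)\subset\partial^L\phi_{t,q}(z)+k(t)|q-q'|\B
\qquad(z\in S(t),\ |z|<\eps).
\]
This gives (a), because $\phi_{t,q}(z_i)\to\phi_{t,q}(0)$. It also shows that any
$(\alpha,0)\in\partial^L\phi_{t,q}(0)$ lies within $k(t)|q|$ of some
$(\alpha',\beta')\in\partial^L\phi_{t,0}(0)=N^L_{S(t)}(0)$. Then
$|\alpha'|\le|\beta'|\le k(t)|q|$, which proves the bound in (b). The graph is closed by
this bound, (a) and Carath\'eodory's theorem.
\end{proof}

\section{The Lower Semicontinuous Case}

On the state constraint we assume the following.

\begin{itemize}
\item[\bf{[H]}] On the set $\{(t,x):|x-\xb(t)|\le\eps\}$ the function $h$ is upper
semicontinuous, and it is Lipschitz in $x$ with a constant $k_h$ independent of $t$.
\end{itemize}
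Let $\mathcal D$ be the closure of
$\{(t,x,\gamma):h(t,x)>0,\ \gamma\in\partial^C_xh(t,x)\}$. As in \cite{Cla83,Vin00} we put
\[
\partial^>_xh(t,x)=\co\{\gamma:(t,x,\gamma)\in\mathcal D\}.
\]

We distinguish two sets of comparison controls. A point $u\in S(t,\xb(t))$ belongs to
$\Olsc(t)$ if $(\xb(t),u)$ has a neighborhood $V$ such that $f(t,\cdot,\cdot)$ is continuous
relative to $S(t)\cap V$ and
\[
\lim_{x\to y}d_{S(t,x)}(w)=0\quad\text{for all }(y,w)\in S(t)\cap V.
\]
It belongs to the smaller set $\Olip(t)$ if $V$ and a number $L$ can be chosen so that
$f(t,\cdot,\cdot)$ is $L$-Lipschitz on $S(t)\cap V$ and
\[
d_{S(t,x)}(w)\le L|x-y|\quad\text{whenever }(y,w)\in S(t)\cap V,\ (x,w)\in V.
\]
No uniformity in $t$ or $u$ is required.

Following \'Cwiszewski and Kryszewski \cite{CK02}, we call $E$ \emph{strictly regular} at
$\bar c\in E$ if there is $\kappa\in(0,1]$ such that
\begin{equation}\label{strict}
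c\notin E,\quad|c-\bar c|\le\kappa,\quad\zeta\in\partial^Cd_E(c)
\quad\Longrightarrow\quad|\zeta|\ge\kappa .
\end{equation}

\begin{theorem}\label{main}
Let $(\xb,\ub)$ be a $W^{1,1}$ local minimum for $(P)$ and let $\bar c=(\xb(a),\xb(b))$.
Suppose that the basic hypotheses, {\rm[L]}, {\rm[BS]} and {\rm[H]} hold. Consider the
following conditions on a number $\lambda_0\ge0$, an absolutely continuous
$p\colon[a,b]\to\R^n$, a measure $\mu$ on $[a,b]$ and a bounded Borel function
$\gamma\colon[a,b]\to\R^n$:
\begin{itemize}
\item[(i)] $\lambda_0+\|p\|_\infty+\mu([a,b])>0$;
\item[(ii)] $\dot p(t)\in\cE(t,q(t))$ a.e.;
\item[(iii)] for almost every $t$ and all $u\in\Omega(t)$,
\[
\langle q(t),f(t,\xb(t),u)\rangle\le\langle q(t),f(t,\xb(t),\ub(t))\rangle;
\]
\item[(iv)] $(p(a),-q(b))\in\lambda_0\partial^Ll(\bar c)+N^L_E(\bar c)$;
\item[(v)] $\gamma(t)\in\partial^>_xh(t,\xb(t))$ $\mu$-a.e.;
\item[(vi)] $\operatorname{supp}\mu\subset\{t:h(t,\xb(t))=0\}$.
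\end{itemize}
Here $q(t)=p(t)+\int_{[a,t)}\gamma\,d\mu$ for $t<b$, and
$q(b)=p(b)+\int_{[a,b]}\gamma\,d\mu$.
\begin{itemize}
\item[(A)] Conditions {\rm(i)--(vi)} can be satisfied with $\Omega=\Olip$.
\item[(B)] If $E$ is strictly regular at $\bar c$, they can be satisfied with
$\Omega=\Olsc$, provided that $N^C_E(\bar c)$ replaces $N^L_E(\bar c)$ in {\rm(iv)} when
$\lambda_0=0$.
\end{itemize}
\end{theorem}

\begin{remark}
Under the hypotheses of the main theorem of \cite{BdP11}, we may restrict $S(t)$ to a closed
tube around $\xb(t)$. Lemma~\ref{aubin} then applies around every point $(\xb(t),u)$ of
$S(t)$, so $\Olip(t)=S(t,\xb(t))$. When $f(t,\cdot,\cdot)$ is Lipschitz near
$(\xb(t),\ub(t))$, condition (ii) and the sum rule give
\[
(-\dot p(t),0)\in\partial^C_{x,u}\langle q(t),f(t,\xb(t),\ub(t))\rangle
-N^C_{S(t)}(\xb(t),\ub(t)).
\]
Finally, $\partial^>_xh$ is contained in the set $\bar\partial_xh$ used there. Thus
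Theorem~\ref{main} implies that theorem.
\end{remark}

\begin{remark}
Let $E$ be convex, or be defined by finitely many $C^1$ equalities and inequalities
satisfying the Mangasarian--Fromovitz condition at $\bar c$. Then
$N^L_E(\bar c)=N^C_E(\bar c)$. Moreover $\langle\zeta,c_2-c_1\rangle\le o(|c_2-c_1|)$ for
$c_1,c_2\to\bar c$ in $E$ and unit normals $\zeta$ at $c_1$. So, as $c\to\bar c$ outside $E$,
the unit vectors $(c-c')/d_E(c)$, with $c'$ a nearest point of $E$, form a set of diameter
$o(1)$. Their convex hull is $\partial^Cd_E(c)$, and \eqref{strict} follows.

For such $E$, suppose that, for $x$ near $\xb(t)$, $f(t,\cdot,\cdot)$ is continuous and
$S(t,\cdot)$ is lower semicontinuous. Then part (B) gives (i)--(vi) with the full Weierstrass
condition, $\Omega(t)=S(t,\xb(t))$.
\end{remark}

\begin{remark}
The two parts differ even for polynomial data. Minimize $-x(1)$ subject to $\dot x=u$,
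$x(0)=0$ and $u((u-1)^3-x)=0$. For the zero process, $\Olip(t)=\{0\}$ and
$\Olsc(t)=\{0,1\}$. This process satisfies the conditions of (A) with $p=\lambda_0=1$, but it
is excluded by (B).
\end{remark}

Normalization does not affect the statement of the theorem, so we assume normalized data
until the end of Section~\ref{final}. We first treat finitely many comparison controls with
bounds that are uniform in time.

A \emph{test control} is a measurable function $v$, defined on a measurable set
$A\subset[a,b]$, with $v(t)\in S(t,0)$ and the following property. There are $r>0$ and a
modulus $\varpi$ such that
\begin{equation}\label{test}
\begin{gathered}
|f(t,0,v(t))|\le1/r,\qquad|f(t,z)-f(t,z')|\le\varpi(|z-z'|),\\
d_{S(t,x)}(w)\le\varpi(|x-y|)
\end{gathered}
\end{equation}
for all $t\in A$, all $|x|\le r$, and all $z=(y,w)$ and $z'$ in $S(t)\cap((0,v(t))+r\B)$. The
test control is \emph{Lipschitz} if $\varpi$ can be taken linear.

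It is convenient to encode $(\mu,\gamma)$ by a measure $\eta$ on the compact set
$D=\{(t,\gamma):(t,0,\gamma)\in\mathcal D\}$. Given $\eta$, let $\mu$ be its first marginal
and let $\gamma(t)$ be the barycenter of its conditional measure at $t$. Then (v) holds.
So does (vi), by the upper semicontinuity of $h$. Also
\begin{equation}\label{q}
q(t)=p(t)+\int_{[a,t)\times\R^n}\gamma\,d\eta\quad(t<b),\qquad
q(b)=p(b)+\int\gamma\,d\eta .
\end{equation}

\begin{proposition}\label{finite}
Under the hypotheses of Theorem~\ref{main}, let $v_1,\dots,v_N$ be test controls with domains
$A_1,\dots,A_N$. Suppose that either {\rm(A)} all of them are Lipschitz, or {\rm(B)} $E$ is
strictly regular at $0$. Then there are $\lambda_0$, $p$ and a measure $\eta$ on $D$
satisfying the corresponding part of the theorem, with {\rm(iii)} replaced by
\begin{equation}\label{weier}
\langle q(t),f(t,0,v_j(t))\rangle\le0\quad\text{for a.e. }t\in A_j,\quad j=1,\dots,N.
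\end{equation}
\end{proposition}

\section{Proof of Proposition \ref{finite}}

We take $\eps$ small enough to serve in the definition of a local minimum. After composing
$h(t,\cdot)$ and $l$ with the projections onto $\eps\B$ and $2\eps\B$ respectively, we may
assume that [H] holds globally and that $l$ is globally Lipschitz with constant $k_l>0$.
Step 4 concerns case (A), Steps 5--7 concern case (B), and the other steps are common to both.

\step{1}{Introduce penalized functionals and their stationary points.}

Fix $r\le\eps/128$ and $\varpi$ for which \eqref{test} holds for all $v_j$, with $\varpi$
linear in case (A). Put $A_0=[a,b]$ and $v_0=0$. For $0\le j\le N$ and $t\in A_j$ let
\[
Z_j(t)=\{z=(y,w)\in r\B:(y,v_j(t)+w)\in S(t)\},\qquad F(t,j,z)=f(t,y,v_j(t)+w).
\]
In case (B) we keep this definition for $j=0$ only. For $j\ge1$ we \emph{freeze} the state:
\[
Z_j(t)=\{(y,0):|y|\le r\},\qquad F(t,j,z)=f(t,0,v_j(t)).
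\]
Let $\Gamma(t)$ be the set of $\omega=(j,z)$ with $t\in A_j$ and $z\in Z_j(t)$. It is a closed
subset of $\{0,\dots,N\}\times r\B$, which we equip with the metric
\[
d(\omega,\omega')=|z-z'|+\min\{1,|j-j'|\}.
\]
The letters $j,z,y,w$ always denote the components of $\omega$. Let $\bar\omega=(0,0)$.

By [L] and \eqref{test} there is an integrable function $K\ge\max\{1,k\}$ such that
\begin{equation}\label{lipF}
F(t,\bar\omega)=0,\qquad|F(t,\omega)-F(t,\omega')|\le K(t)\,d(\omega,\omega')
\quad\text{on }\Gamma(t).
\end{equation}
In particular $F$ extends to an integrably bounded Carath\'eodory function. By
Lemma~\ref{aubin} and \eqref{test} there is a constant $L$ such that
\begin{equation}\label{move}
\begin{gathered}
\text{if }z=(y,w)\in Z_j(t)\text{ and }|x|+|z|\le r/(L+1),\\
\text{then some }z'=(x,w')\in Z_j(t)\text{ satisfies }|z'-z|\le L|x-y|.
\end{gathered}
\end{equation}

Let $\cR$ be the compact convex set of pairs $\xi=(x_0,\nu)$ with $x_0\in\B$ and $\nu$ as in
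Theorem~\ref{warga}. Let $\cU$ be the dense subset of pairs $(x_0,\omega(\cdot))$ with
$\omega(\cdot)$ a measurable selection of $\Gamma$, and let $\bar\xi=(0,\bar\omega)$. For
$\xi\in\cR$ and $\xi'\in\cU$ define
\begin{gather*}
x_\xi(t)=x_0+\int_a^t\!\!\int F(s,\omega)\,\nu_s(d\omega)\,ds,\qquad
I_\xi[g]=\int_a^bK(t)\!\int g(t,\omega)\,\nu_t(d\omega)\,dt,\\
\Delta(\xi,\xi')=|x_0-x_0'|+I_\xi[d(\omega,\omega'(t))],\qquad
|\xi|=\Delta(\xi,\bar\xi),\qquad Q(\xi)=I_\xi[|z|^2].
\end{gather*}
The map $\xi\mapsto x_\xi$ is affine and continuous into the space of continuous functions.
The functions $Q$ and $\Delta(\cdot,\xi')$ are convex and continuous on $\cR$, and
$(\cU,\Delta)$ is a complete metric space. By \eqref{lipF},
$\|x_\xi-x_{\xi'}\|_\infty\le\Delta(\xi,\xi')$ and $\|\dot x_\xi\|_1\le|\xi|$.

Put $H(x)=\max_t\max\{0,h(t,x(t))\}$. For $\tau\ge0$ and a scalar or vector $v$ put
$\rho_\tau(v)=(|v|^2+\tau^2)^{1/2}$. A \emph{perturbation} $\pi=(\pi_1,\pi_2,\pi_3)$ consists
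of two continuous functions $[a,b]\to\R^n$ and a point of $\R^{2n}$, and $\|\pi\|$ is the
largest of their norms. We measure violation of the constraints by the continuous function
\[
\Phi_\tau(\xi,\pi)=I_\xi[\rho_\tau(x_\xi(t)+\pi_1(t)-y)]+\rho_\tau(H(x_\xi+\pi_2))
+\rho_\tau(d_E(\hat x_\xi+\pi_3)).
\]
With $C_0=\|K\|_1+k_h+2$ we have
\begin{equation}\label{C0}
0\le\Phi_\tau-\Phi_0\le C_0\tau,\qquad
|\Phi_\tau(\xi,\pi)-\Phi_\tau(\xi,0)|\le C_0\|\pi\|.
\end{equation}
The functions $\Phi_0(\cdot,0)$ and $W=\Phi_0(\cdot,0)+Q$ vanish at $\bar\xi$. Their
increments between $\xi\in\cR$ and $\xi'\in\cU$ are at most a constant times
$\Delta(\xi,\xi')$.

Now fix $\tau>0$, $\sigma>0$ and $\xi^0=(x_0^0,\omega^0)\in\cU$. For $0<\theta\le1$ let
\[
G=Q+\sigma\Delta(\cdot,\xi^0),\qquad\Theta_\theta=\Phi_\tau+\theta G .
\]
Consider a pair $(\xi,\pi)$ with $|\xi|<1$, and write $x=x_\xi+\pi_1$ and
$c=\hat x_\xi+\pi_3$. Let $\mathcal M$ be the set of measures of mass
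$\rho_\tau'(H(x_\xi+\pi_2))$ carried by the compact set
\begin{equation}\label{supp}
\{(t,\gamma):(t,x_\xi(t)+\pi_2(t),\gamma)\in\mathcal D\}.
\end{equation}
Thus $\mathcal M=\{0\}$ if $H(x_\xi+\pi_2)=0$. Let
$\mathcal N=\rho_\tau'(d_E(c))\,\partial^Cd_E(c)$. Both sets are nonempty, convex and compact,
the first in the weak$^*$ topology. Put
\[
g(t)=K(t)\int\nabla\rho_\tau(x(t)-y)\,\nu_t(d\omega).
\]
For $\xi'\in\cR$, with $X=x_{\xi'}-x_\xi$, define
\begin{align*}
\Lambda(\xi';\eta,\zeta,\theta)={}&\int_a^b\langle g,X\rangle\,dt
+(I_{\xi'}-I_\xi)[\rho_\tau(x(t)-y)]\\
&+\int\langle\gamma,X(t)\rangle\,d\eta+\langle\zeta,\hat X\rangle
+\theta\,(G(\xi')-G(\xi)).
\end{align*}
We claim that
\begin{equation}\label{deriv}
\limsup_{\substack{(\tilde\xi,\tilde\pi)\to(\xi,\pi)\\ s\downarrow0}}
\frac{\Theta_\theta(\tilde\xi+s(\xi'-\tilde\xi),\tilde\pi)
-\Theta_\theta(\tilde\xi,\tilde\pi)}{s}
\le\max_{\eta\in\mathcal M,\ \zeta\in\mathcal N}\Lambda(\xi';\eta,\zeta,\theta).
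\end{equation}
We check this term by term. Since $\nabla\rho_\tau$ is bounded and Lipschitz, the difference
quotient of the first term of $\Phi_\tau$ differs by $O(s)$ from the first line of $\Lambda$
computed at $(\tilde\xi,\tilde\pi)$. That line is continuous in $(\tilde\xi,\tilde\pi)$. For
$G$ we use convexity and continuity. For the endpoint term we use the definition of
$\partial^C$.

The state term contributes zero if $H(x_\xi+\pi_2)=0$, because $H$ is Lipschitz and
$\rho_\tau'(0)=0$. Otherwise, let $x_i\to x_\xi+\pi_2$ and $X_i\to X$ uniformly, let
$s_i\downarrow0$, and let $t_i$ maximize $h(t,x_i(t)+s_iX_i(t))$. For large $i$, Lebourg's
theorem gives
\[
H(x_i+s_iX_i)-H(x_i)\le s_i\langle\gamma_i,X_i(t_i)\rangle,\qquad
\gamma_i\in\partial^C_xh(t_i,y_i),
\]
where $y_i-x_i(t_i)\to0$ and $h(t_i,y_i)>0$. The cluster points of $(t_i,\gamma_i)$ lie in the
set \eqref{supp}. This proves \eqref{deriv}.

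The same estimate holds if $\pi_3=0$ and the last term of $\Phi_\tau$ is replaced by
$\rho_\tau(\hat x_\xi-c')$ for a fixed $c'$, with
$\mathcal N=\{\nabla\rho_\tau(\hat x_\xi-c')\}$. We refer to this variant as
\emph{fixing the target at $c'$}.

We say that $\xi$ is \emph{stationary with $(\eta,\zeta,\theta)$} if $\eta\in\mathcal M$,
$|\zeta|\le1$ and $\Lambda(\cdot\,;\eta,\zeta,\theta)\ge0$ on $\cR$. The function $\Lambda$ is
continuous, convex in $\xi'$ and affine in $(\eta,\zeta,\theta)$. Theorem~\ref{minimax} and
the density of $\cU$ therefore give the following alternative for each $\theta_0\in(0,1]$.

\begin{itemize}
\item[$(*)$] Either $\xi$ is stationary with some element of
$\mathcal M\times\mathcal N\times[\theta_0,1]$, or there is $\xi'\in\cU$ for which the left
side of \eqref{deriv} is negative for all $\theta\in[\theta_0,1]$.
\end{itemize}
In particular a local minimizer of $\Theta_1(\cdot,\pi)$ is stationary with $\theta=1$ and
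some $\zeta\in\mathcal N$.

Suppose that $\xi$ is stationary with $(\eta,\zeta,\theta)$, and write
$\zeta=(\zeta_a,\zeta_b)$. Define $p$ and $q$ by $\dot p=g$, formula \eqref{q}, and
$q(b)=-\zeta_b$. By Fubini's theorem,
\[
\int_a^b\langle g,X\rangle dt+\int\langle\gamma,X(t)\rangle d\eta
+\langle\zeta,\hat X\rangle
=\langle\zeta_a-p(a),X(a)\rangle-\int_a^b\langle q,\dot X\rangle dt .
\]
Varying the initial point in $\Lambda\ge0$ gives
\begin{equation}\label{trans}
|(p(a),-q(b))-\zeta|\le\sigma .
\end{equation}
Varying the control, and using a measurable selection, we find that for almost every $t$ the
measure $\nu_t$ is concentrated on the minimizers over $\Gamma(t)$ of
\begin{equation}\label{Psi}
\Psi(t,\omega)=-\frac{\langle q(t),F(t,\omega)\rangle}{K(t)}+\rho_\tau(x(t)-y)
+\theta|z|^2+\theta\sigma\,d(\omega,\omega^0(t)).
\end{equation}

\step{2}{Pass to the limit along stationary points.}

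\begin{claim}\label{limit}
Let $\xi_i$ be stationary with $(\eta_i,\zeta_i,\theta_i)$ for the data
$\tau_i,\sigma_i,\pi_i,\xi_i^0$. Suppose that $\tau_i$, $\sigma_i$, $\|\pi_i\|$ and $|\xi_i|$
tend to zero. Then, along a subsequence, $p_i\to p$ uniformly, $\eta_i\to\eta$ weakly$^*$ and
$\zeta_i\to(p(a),-q(b))$. The measure $\eta$ is carried by $D$, and $(p,\eta)$ satisfies
{\rm(ii)} and \eqref{weier}.
\end{claim}

\begin{proof}
We have $|\dot p_i|\le K$ and $|\zeta_i|\le1$, and the $\eta_i$ are measures of mass at most
one on $[a,b]\times k_h\B$. So we may assume that $p_i\to p$ uniformly, $\dot p_i\to\dot p$
weakly in $L^1$, and $\eta_i\to\eta$ weakly$^*$. Then $q_i(t)\to q(t)$ at $t=b$ and outside a
countable set. The limit of $\zeta_i$ is given by \eqref{trans}. Since $\mathcal D$ is closed,
$\eta$ is carried by $D$. As $|\xi_i|\to0$, we may also assume that
\[
s_i(t):=\Big(\frac1i+\int d(\omega,\bar\omega)\,\nu^i_t(d\omega)\Big)^{1/2}\to0
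\quad\text{a.e.}
\]

Fix $t$ outside the exceptional null sets. Let $Y_i$ be the set of minimizers of
$\Psi_i(t,\cdot)$ with $d(\omega,\bar\omega)\le s_i(t)$. Then $\nu^i_t(Y_i)\ge1-s_i(t)$. For
large $i$, each $\omega\in Y_i$ has $j=0$ and $|z|<r$, and Fermat's rule gives
\[
\big(K(t)\nabla\rho_{\tau_i}(x_i(t)-y),\,0\big)\in
\partial^L\phi_{t,q_i(t)}(z)+K(t)(2s_i(t)+\sigma_i)\B .
\]
The vectors on the left are bounded by $K(t)$. By Lemma~\ref{euler}(a), the distance from
their first components to $\cE(t,q(t))$ tends to zero, uniformly over $Y_i$. Averaging with
respect to $\nu_t^i$ shows that the distance from $\dot p_i(t)$ to this compact convex set
tends to zero. This proves (ii).

Finally let $t\in A_j$ and $\omega_i\in Y_i$. Then $\Psi_i(t,\omega_i)\le\Psi_i(t,(j,0))$. The
left side tends to $0$ and the right side to $-\langle q(t),f(t,0,v_j(t))\rangle/K(t)$. This
proves \eqref{weier}.
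\end{proof}

\step{3}{Show that stationary points are nearly feasible in the normal case.}

Let $\mathcal C=N_E^L(0)$ in case (A) and $\mathcal C=N_E^C(0)$ in case (B). If the following
hypothesis fails, the proposition holds with $\lambda_0=0$. We therefore assume it from now on.

\begin{itemize}
\item[\bf{[N]}] If $p$ and a measure $\eta$ on $D$ satisfy (ii), \eqref{weier} and
$(p(a),-q(b))\in\mathcal C$, then $p=0$ and $\eta=0$.
\end{itemize}

\begin{claim}\label{feas}
For each $\theta_0\in(0,1]$ there is $\sigma\in(0,1)$ with the following property. Let
$\tau,\|\pi\|,|\xi|\le\sigma$, let $\xi^0\in\cU$ be arbitrary, and let $\xi$ be stationary with
$(\eta,\zeta,\theta)$, where $\theta\ge\theta_0$. In case {\rm(A)} suppose that
$\zeta=\nabla\rho_\tau(c-c')$ for a point $c'\in E$ nearest to $c=\hat x_\xi+\pi_3$. In case
{\rm(B)} suppose that $\zeta\in\rho_\tau'(d_E(c))\,\partial^Cd_E(c)$. Then
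$\Phi_0(\xi,\pi)\le2C_0\tau$.
\end{claim}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\sigma\to0$. We omit its index and pass
to the subsequence of Claim~\ref{limit}. The limit of $\zeta$ lies in $\mathcal C$. Indeed, in
case (A), $\zeta\in N^P_E(c')$ and $c'\to0$, while in case (B) we use that $\partial^Cd_E$ has
closed graph. By [N], therefore, $\|q\|_\infty$, $|\zeta|$ and the mass of $\eta$ tend to zero.

Note that $\rho_\tau'(s)\le1/2$ implies $s\le\tau$. Hence $H(x_\xi+\pi_2)\le\tau$ eventually.
Next, $|\zeta|=\rho_\tau'(d_E(c))$ in case (A), and $|\zeta|\ge\kappa\rho_\tau'(d_E(c))$ in
case (B) by \eqref{strict}. Hence $d_E(c)\le\tau$ eventually.

Let $(j,z)$ minimize $\Psi(t,\cdot)$. For every $z'=(x(t),w')\in Z_j(t)$, \eqref{lipF} and
\eqref{Psi} give
\begin{equation}\label{compare}
\rho_\tau(x(t)-y)-\tau+\theta(|z|^2-|z'|^2)\le(\|q\|_\infty+\sigma)\,|z-z'|.
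\end{equation}
We have $\|x\|_\infty\le2\sigma$. First take the $z'$ obtained by applying \eqref{move} to the
point $0\in Z_j(t)$. This gives
\[
\theta_0|z|^2\le4L^2\sigma^2+2(\|q\|_\infty+\sigma).
\]
So $z\to0$, uniformly in $t$ and in the minimizer. We may therefore apply \eqref{move} to $z$
itself. With the resulting $z'$, inequality \eqref{compare} eventually yields
\[
|x(t)-y|-\tau\le(\|q\|_\infty+\sigma+|z|+|z'|)\,L\,|x(t)-y|\le\tfrac12|x(t)-y| .
\]
Thus $|x(t)-y|\le2\tau$ for $\nu_t$-almost all $\omega$ and almost all $t$. It follows that
$\Phi_0(\xi,\pi)\le2\tau\|K\|_1+2\tau\le2C_0\tau$, a contradiction.
\end{proof}

The aim of Steps 4--7 is the following exact penalization property.

\begin{itemize}
\item[\bf{[EP]}] There is $M\ge k_l$ such that, for each $\sigma'\in(0,1)$,
\[
l(\hat x_\xi)+M\big(W(\xi)+\sigma'|\xi|\big)\ge l(0)
\]
for all $\xi\in\cU$ with $|\xi|$ below a positive threshold depending on $\sigma'$.
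\end{itemize}

\step{4}{Prove {\rm[EP]} in case {\rm(A)}.}

Take $\sigma$ from Claim~\ref{feas} with $\theta_0=1$, and let $\xi^1\in\cU$. Ekeland's
principle gives $\xi^0\in\cU$ that satisfies $\frac\sigma2\Delta(\xi^0,\xi^1)\le W(\xi^1)$ and
minimizes $W+\frac\sigma2\Delta(\cdot,\xi^0)$ over $\cU$. By density it does so over $\cR$. If
$|\xi^1|$ is small, then $|\xi^0|<\min\{\sigma,\eps\}$.

Let $\xi_\tau$ minimize $\Theta_1(\cdot,0)$ over $\cR$. By \eqref{C0},
\[
W(\xi^0)+\tfrac\sigma2\Delta(\xi_\tau,\xi^0)\le W(\xi_\tau)+\sigma\Delta(\xi_\tau,\xi^0)
\le W(\xi^0)+C_0\tau .
\]
Hence $\Delta(\xi_\tau,\xi^0)\to0$ as $\tau\to0$. The point $\xi_\tau$ remains a minimizer when
the target is fixed at a point of $E$ nearest to $\hat x_{\xi_\tau}$. By $(*)$ and
Claim~\ref{feas}, $\Phi_0(\xi_\tau,0)\le2C_0\tau$ for small $\tau$. So $\Phi_0(\xi^0,0)=0$.

This means that $x_{\xi^0}$, with the control $v_j(t)+w$ read off from $\omega^0(t)$, is
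admissible for $(P)$. By local minimality,
\[
l(0)\le l(\hat x_{\xi^0})\le l(\hat x_{\xi^1})+4k_l\sigma^{-1}W(\xi^1),
\]
which gives [EP].

\step{5}{Correct the endpoint and state constraints in case {\rm(B)}.}

There is a continuous map $R$ from a neighborhood of $0$ into $E$ such that
\begin{equation}\label{retr}
|R(c)-c|\le2d_E(c)/\kappa .
\end{equation}
We recall the construction (compare \cite{CK02}). Let $O=\{c:|c|<\kappa\}\setminus E$. By
\eqref{strict}, separation, the upper semicontinuity of $\partial^Cd_E$ and a partition of
unity, there is a smooth field $Y$ on $O$ with $|Y|\le1$ and
$\langle\zeta,Y(c)\rangle\le-\kappa/2$ for all $\zeta\in\partial^Cd_E(c)$. Along its flow
$\psi_s$, the function $d_E$ decreases at rate at least $\kappa/2$. The orbit of a small
$c\in O$ thus converges to a point $R(c)\in E$ in time at most $2d_E(c)/\kappa$. Put $R(c)=c$
on $E$. Then \eqref{retr} holds, and it gives continuity at points of $E$. Continuity at
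$c\in O$ follows from $|R(c')-\psi_s(c')|\le2d_E(\psi_s(c'))/\kappa$, with $s$ close to the
lifetime of the orbit of $c$ and $c'$ close to $c$.

Next, there are a continuous $\mathbf n\colon[a,b]\to\R^n$ and $\delta_0>0$ such that
\begin{equation}\label{push}
|x|\le\delta_0,\quad0<\delta\le\delta_0,\quad h(t,x+\delta\mathbf n(t))\le\delta
\quad\Longrightarrow\quad h(t,x)\le0 .
\end{equation}
To see this, note that $0\notin\partial^>_xh(t,0)$ for every $t$. Otherwise $p=0$ and a
probability measure on $D\cap(\{t\}\times\R^n)$ with $\int\gamma\,d\eta=0$ would contradict
[N]. Since $D$ is compact, separation and a partition of unity give a continuous $\mathbf n$
with $\langle\gamma,\mathbf n(t)\rangle>1$ on $D$. By compactness this inequality persists for
$(t,x,\gamma)\in\mathcal D$ with $|x|$ small. So, for small $|x|$ and $s$, the Lipschitz
function $s\mapsto h(t,x+s\mathbf n(t))$ has derivative at least one almost everywhere on the
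set where it is positive. If $h(t,x)>0$, it follows that $h(t,x+\delta\mathbf n(t))>\delta$.
This proves \eqref{push}.

\step{6}{Reduce the violation continuously in case {\rm(B)}.}

The order in which the constants are chosen matters. Put
\[
C_1=1+C_0(4+\|\mathbf n\|_\infty),\qquad\theta_0=\frac{\kappa}{16C_1},
\]
and take $\sigma$ from Claim~\ref{feas}. Now fix $\sigma'\in(0,1)$, put
$C_2=1/\sigma'+2C_1/\sigma$, and choose $r_1\in(0,r/2]$ with $\varpi(2r_1)\le1/(2C_2)$. Finally
let $\xi^0\in\cU$, $\xi^0\ne\bar\xi$, and put
\[
\delta=W(\xi^0)+\sigma'|\xi^0|,\qquad\tau=\frac{\kappa\delta}{64C_0}.
\]
Since $\delta\to0$ as $|\xi^0|\to0$, we may assume that $\delta$ is small relative to all the
preceding constants.

Let $\Pi$ be the set of pairs $(e,c)$, where $e\colon[a,b]\to\R^n$ is absolutely continuous,
$c\in\R^{2n}$, and
\[
\|e\|_\infty\le\delta,\qquad|\dot e|\le K\ \text{a.e.},\qquad|c|\le\delta .
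\]
This set is convex, and compact for uniform convergence. We identify $(e,c)$ with the
perturbation $\pi=(e,\ e+\delta\mathbf n,\ \hat e+c)$. Then
$\|\pi\|\le(3+\|\mathbf n\|_\infty)\delta$. By \eqref{C0}, $\Theta_1(\xi^0,\pi)\le C_1\delta$
for all $\pi\in\Pi$.

Consider the compact set
\[
\mathcal K=\{(\xi,\pi)\in\cR\times\Pi:\ \Theta_1(\xi,\pi)\le C_1\delta,\ \
\Theta_{\theta_0}(\xi,\pi)\ge\kappa\delta/8\}.
\]
On $\mathcal K$ we have $G\le C_1\delta$. Hence $|\xi|\le C_2\delta$ and
$\Phi_\tau\ge\kappa\delta/16=4C_0\tau$, so that $\Phi_0\ge3C_0\tau$. For small $\delta$,
Claim~\ref{feas} therefore excludes the first alternative in $(*)$ at every point of
$\mathcal K$.

By compactness there are open sets $O_1,\dots,O_J\subset\cR\times\Pi$ covering $\mathcal K$,
points $\xi^1,\dots,\xi^J\in\cU$ and $s_0\in(0,1]$ such that
\[
\Theta_\theta(\xi+s(\xi^i-\xi),\pi)<\Theta_\theta(\xi,\pi)
\quad\text{for }(\xi,\pi)\in O_i,\ \ 0<s\le s_0,\ \ \theta\in\{\theta_0,1\}.
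\]
Choose continuous functions $\chi_i\colon\cR\times\Pi\to[0,s_0]$ that are positive exactly on
$O_i$. Define
\[
T_i(\xi,\pi)=\big(\xi+\chi_i(\xi,\pi)(\xi^i-\xi),\ \pi\big),\qquad T=T_J\circ\dots\circ T_1 ,
\]
with $T$ the identity if $\mathcal K$ is empty. The continuous map $T$ increases neither
$\Theta_1$ nor $\Theta_{\theta_0}$. It strictly decreases $\Theta_{\theta_0}$ at each point of
$\mathcal K$, as one sees from the first $i$ for which the point lies in $O_i$. By compactness
this decrease has a positive lower bound on $\mathcal K$.

Since $0\le\Theta_{\theta_0}\le\Theta_1$, one fixed iterate of $T$ maps all the points
$(\xi^0,\pi)$, $\pi\in\Pi$, into the set where $\Theta_1\le C_1\delta$ and
$\Theta_{\theta_0}<\kappa\delta/8$. The first component of the image has the form
$\sum_{i=0}^J\beta_i(\pi)\xi^i$, with continuous weights $\beta_i\ge0$ of sum one.

We now return to $\cU$ by chattering. Divide $[a,b]$ into equal intervals, and divide each of
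them into consecutive pieces with lengths proportional to $\beta_0(\pi),\dots,\beta_J(\pi)$.
Let $B_i(\pi)$ be the union of the $i$th pieces. Let $\xi^\pi\in\cU$ have initial point
$\sum\beta_i(\pi)x_0^i$ and control $\omega^\pi=\omega^i$ on $B_i(\pi)$.

As the mesh tends to zero, $\int_{B_i(\pi)}g\to\beta_i(\pi)\int_a^bg$ uniformly in $\pi$. This
is clear for continuous $g$, and follows by density for $g\in L^1$. Hence
$\xi^\pi\to\sum\beta_i(\pi)\xi^i$ in $\cR$, uniformly in $\pi$. As $\cR\times\Pi$ is compact,
we can fix a mesh for which
\begin{equation}\label{family}
\Phi_\tau(\xi^\pi,\pi)\le\kappa\delta/8,\qquad
\Delta(\xi^\pi,\xi^0)\le2C_1\delta/\sigma,\qquad|\xi^\pi|\le C_2\delta
\end{equation}
for all $\pi\in\Pi$. The maps $\pi\mapsto1_{B_i(\pi)}$ are continuous into $L^1$. Therefore the
arc $x^\pi=x_{\xi^\pi}+e$ depends continuously on $\pi$. It satisfies
$\|x^\pi\|_\infty\le\delta_1:=(C_2+1)\delta$.

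\step{7}{Find an admissible process as a fixed point in case {\rm(B)}.}

For small $\delta$ we have $\tau\le r$, $\delta_1\le\min\{r_1,\delta_0\}$ and
$\varpi(\delta_1)<r_1$. For $\omega\in\Gamma(t)$ and $|x|\le\delta_1$, let $U(t,x,\omega)$ be
the closure of
\[
\begin{array}{ll}
\{u\in S(t,x):|u-w|<3\rho_\tau(x-y)\}&\text{if }j=0,\\[1mm]
\{u\in S(t,x):|u-v_j(t)|<r_1\}&\text{if }j\ge1.
\end{array}
\]
If $j=0$, its points satisfy $|(x,u)|\le13r\le\eps/8$. If $j\ge1$, they satisfy
$|(x,u-v_j(t))|\le2r_1\le r$. So Lemma~\ref{aubin} and \eqref{test} apply to them. These show
that $U(t,x,\omega)$ is nonempty. Because the defining inequalities are strict, they also show
that it is lower semicontinuous in $x$. Moreover, for $u\in U(t,x,\omega)$,
\begin{equation}\label{error}
|f(t,x,u)-F(t,\omega)|\le
\begin{cases}4K(t)\rho_\tau(x-y)&\text{if }j=0,\\ 1/(2C_2)&\text{if }j\ge1.\end{cases}
\end{equation}
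Both bounds are at most $K(t)$.

Fix $i\in\{0,\dots,J\}$ and let $j(t)$ be the first component of $\omega^i(t)$. To $\pi\in\Pi$
associate the set of $g\in L^1$ such that
\[
v_{j(t)}(t)+g(t)\in U(t,x^\pi(t),\omega^i(t))\quad\text{a.e.}
\]
These sets are closed, decomposable and uniformly bounded in $L^\infty$, and they are nonempty
by measurable selection. They are lower semicontinuous in $\pi$. Indeed, if $\pi'\to\pi$ along
a sequence and $g$ belongs to the set for $\pi$, then measurable pointwise projections of $g$
onto the sets for $\pi'$ converge to $g$ almost everywhere, and hence in $L^1$.

Theorem~\ref{frysz} thus gives controls $u_i^\pi(t)\in U(t,x^\pi(t),\omega^i(t))$ that depend
on $\pi$ continuously in measure. Let $u^\pi=u_i^\pi$ on $B_i(\pi)$. For $\pi=(e,c)$ define
\begin{align*}
e^\pi(t)&=\int_a^t\big[f(s,x^\pi(s),u^\pi(s))-F(s,\omega^\pi(s))\big]\,ds,\\
c^\pi&=\hat x^\pi+c-R(\hat x^\pi+c).
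\end{align*}
The map $\pi\mapsto(e^\pi,c^\pi)$ is continuous. This follows from dominated convergence, since
$f(t,\cdot,\cdot)$ is continuous on the parts of $S(t)$ involved.

The set of times at which $\omega^\pi$ has $j\ge1$ has measure at most $|\xi^\pi|$. So
\eqref{error}, \eqref{family} and \eqref{retr} give
\[
|\dot e^\pi|\le K,\qquad
\|\dot e^\pi\|_1\le4\Phi_\tau(\xi^\pi,\pi)+\frac{|\xi^\pi|}{2C_2}\le\delta,\qquad
|c^\pi|\le\frac2\kappa\,\Phi_\tau(\xi^\pi,\pi)\le\delta .
\]
The map therefore sends $\Pi$ into itself. By Schauder's theorem it has a fixed point $\pi$.

At this point, $e=e^\pi$ says that $\dot x^\pi=f(t,x^\pi,u^\pi)$ a.e., and $c=c^\pi$ says that
$\hat x^\pi=R(\hat x^\pi+c)\in E$. The mixed constraint holds by construction. By
\eqref{family}, $h(t,x^\pi(t)+\delta\mathbf n(t))\le\delta$ for all $t$, so \eqref{push} gives
the state constraint. Thus $(x^\pi,u^\pi)$ is admissible. Both $\|x^\pi\|_\infty$ and
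$\|\dot x^\pi\|_1$ are at most $\delta_1\le\eps$. Hence
\[
l(0)\le l(\hat x^\pi)\le l(\hat x_{\xi^0})+2k_l\,(1+2C_1/\sigma)\,\delta .
\]
This is [EP], because $C_1$ and $\sigma$ do not depend on $\sigma'$.

\step{8}{Obtain normal multipliers from {\rm[EP]}.}

Put $\lambda_0=1/(4M)$ and fix $\sigma'\in(0,1)$. By density and continuity, there is
$r_2\in(0,1)$ such that the inequality in [EP] holds for all $\xi\in\cR$ with $|\xi|\le r_2$.
Over these $\xi$ and over $c'\in E\cap\B$, minimize
\[
\lambda_0l(c')+\rho_\tau(\hat x_\xi-c')+I_\xi[\rho_\tau(x_\xi(t)-y)]+\rho_\tau(H(x_\xi))
+Q(\xi)+\sigma'|\xi| .
\]
A minimizer exists by compactness. Since $\lambda_0k_l\le1/4$ and
$d_E(\hat x_\xi)\le|\hat x_\xi-c'|$, this function is at least
\[
\lambda_0l(\hat x_\xi)+\tfrac14\big(W(\xi)+\sigma'|\xi|\big)
+\tfrac12\big(|\hat x_\xi-c'|+\sigma'|\xi|\big).
\]
By [EP], the first two terms add up to at least $\lambda_0l(0)$. The value at $(\bar\xi,0)$ is
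at most $\lambda_0l(0)+C_0\tau$. So a minimizer satisfies
$|\hat x_\xi-c'|+\sigma'|\xi|\le2C_0\tau$.

Choose $\tau\le\sigma'$ so small that this forces $|\xi|<\min\{r_2,\sigma'\}$ and
$|c'|<\sigma'$. Apply $(*)$ with the target fixed at $c'$, and with $\sigma=\sigma'$, $\pi=0$
and $\xi^0=\bar\xi$. It shows that $\xi$ is stationary with $\theta=1$ and
$\zeta=\nabla\rho_\tau(\hat x_\xi-c')$. Minimality in $c'$ gives
\[
\zeta\in\lambda_0\partial^Ll(c')+N^L_E(c').
\]
Let $\sigma'\to0$ along a sequence. Claim~\ref{limit} yields $(p,\eta)$ satisfying (ii),
\eqref{weier} and (iv), and (i) holds because $\lambda_0>0$. The proposition is proved. \qed

\section{Proof of Theorem \ref{main}}\label{final}

We first exhaust $\Omega(t)$ by countably many test controls, and then pass to the limit in
Proposition~\ref{finite}.

Since $S(t)$ is closed,
\[
d_{S(t,x)}(w)=\sup_{i\ge1}\ \inf\{|w-w'|+i|x-y'|:(y',w')\in S(t)\}.
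\]
This is a countable supremum of Carath\'eodory functions, so it is
$\mathcal L\times\mathcal B$ measurable in $(t,x,w)$.

For a rational point $u_0\in\R^m$ and a rational $r_0>0$, let $V=r_0\B\times(u_0+2r_0\B)$. Let
$\varpi_V(t,s)\in[0,\infty]$ be the supremum of $|f(t,z)-f(t,z')|$ and $d_{S(t,x)}(w)$ over
\[
z=(y,w),\ z'\in S(t)\cap V,\qquad|x|\le r_0,\qquad|z-z'|\le s,\qquad|x-y|\le s .
\]
It is nondecreasing in $s$, and measurable in $t$ by the projection theorem. Let $A_V$ be the
measurable set of $t$ for which $\varpi_V(t,0+)=0$ and $S(t,0)\cap(u_0+r_0\B)\ne\emptyset$.
Choose measurable functions $v_{V,i}$ on $A_V$, $i\ge1$, whose values at each $t$ form a dense
subset of that intersection.

By Egorov's theorem, for each $i$ the set $A_V$ is covered, up to a null set, by countably many
measurable sets on each of which $f(t,0,v_{V,i}(t))$ is bounded and $\varpi_V(t,s)\to0$
uniformly as $s\to0$. The restriction of $v_{V,i}$ to such a set $A$ is a test control: take
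$r\le r_0$ small and $\varpi(s)=\sup_{t\in A}\varpi_V(t,\min\{s,2r\})$. For part (B), let
$(A_j,v_j)_{j\ge1}$ list all these restrictions. For part (A), list instead the restrictions of
$v_{V,i}$ to the sets
\[
\{t\in A_V:\ |f(t,0,v_{V,i}(t))|\le L,\ \ \varpi_V(t,s)\le Ls\text{ for all rational }s>0\},
\quad L\in\mathbb N .
\]
These are Lipschitz test controls.

Let $u\in\Olsc(t)$. Choose $u_0$ and $r_0$ with $|u-u_0|<r_0$ and with $V$ inside the
neighborhood in the definition of $\Olsc(t)$. Then $\varpi_V(t,0+)=0$. Indeed,
$f(t,\cdot,\cdot)$ is uniformly continuous on the compact set $S(t)\cap V$. Also, if
$(y_i,w_i)\to(y,w)$ in this set and $x_i-y_i\to0$, then
\[
d_{S(t,x_i)}(w_i)\le d_{S(t,x_i)}(w)+|w_i-w|\to0 .
\]
If $u\in\Olip(t)$, the same choice gives $\varpi_V(t,s)\le Ls$ for some $L$. In both parts,
therefore, for almost every $t$ each $u\in\Omega(t)$ is a limit of points $v_j(t)$ with
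$t\in A_j$. Since $f(t,0,\cdot)$ is continuous at $u$ relative to $S(t,0)$, condition (iii)
follows once \eqref{weier} holds for all $j$.

Apply Proposition~\ref{finite} to $v_1,\dots,v_N$, and call the multipliers
$(\lambda_0^N,p_N,\eta_N)$. The conditions are positively homogeneous, so we may assume
\[
\lambda_0^N+\|p_N\|_\infty+\eta_N(D)=1 .
\]
Then $|q_N|\le1+k_h$, and $|\dot p_N|\le2(1+k_h)k$ by Lemma~\ref{euler}(b). Along a
subsequence, $\lambda_0^N\to\lambda_0$, $p_N\to p$ uniformly, $\dot p_N\to\dot p$ weakly in
$L^1$, and $\eta_N\to\eta$ weakly$^*$ on the compact set $D$. The normalization is preserved,
which gives (i).

We have $q_N(t)\to q(t)$ at $t=b$ and outside a countable set. So \eqref{weier} holds for every
$j$, and (iii) follows. By Lemma~\ref{euler}(b), the distance from $\dot p_N(t)$ to
$\cE(t,q(t))$ tends to zero almost everywhere, which gives (ii). Conditions (v) and (vi) hold
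because $\eta$ is carried by $D$.

If (iv) holds for infinitely many $N$, it holds in the limit, since $\partial^Ll(0)$ is compact
and $N_E^L(0)$ is closed. Otherwise we are in part (B), with $\lambda_0^N=0$ and
$(p_N(a),-q_N(b))\in N^C_E(0)$ for large $N$. These relations also pass to the limit. \qed

\section{Sharpness of the Hypotheses}\label{sharp}

Part (B) fails for general closed sets $E$, however small the departure from Lipschitz
continuity. The mechanism was found by Bressan \cite{Bre07}: transversality to a Clarke
tangent cone does not force a continuous surface to meet a set. Sussmann \cite{Sus06} used it
against maximum principles that admit a non-Lipschitz reference vector field. In the example
below the dynamics are linear near the optimal control. The target is built from a circle with
a moving gap, a device familiar from counterexamples on continuous selections.

\begin{proposition}
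Let $\varphi$ be a concave modulus with $\varphi(r)/r\to\infty$ as $r\downarrow0$. There is a
problem $(P)$ with a global minimum $(\xb,\ub)$ such that:
\begin{itemize}
\item[(a)] the basic hypotheses, {\rm[L]}, {\rm[BS]} and {\rm[H]} hold;
\item[(b)] $S(t,x)$ is compact and independent of $x$, and $f$ is continuous, with modulus
$3\varphi$ in $x$ on $S(t)$;
\item[(c)] conditions {\rm(i)--(vi)} cannot be satisfied with
$\Omega(t)=\Olsc(t)=S(t,\xb(t))$, even if $N^C_E$ replaces $N^L_E$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $[a,b]=[0,2]$, $x=(z,w,s)\in\R^2\times\R^2\times\R$ and $u=(u_1,u_2)\in\R^2\times\R$. Let
$\psi(z)=\varphi(|z|)z/|z|$, with $\psi(0)=0$. By concavity of $\varphi$, this map has modulus
$3\varphi$. Let $h=-1$ and
\[
f=\big(u_1,\ \max\{0,2u_2-1\}\,\psi(z),\ u_2\big),\qquad
S(t,x)=\begin{cases}\B\times\{0\}&t\le1,\\ \{0\}\times\{0,1\}&t>1.\end{cases}
\]
We minimize $-s(2)$ subject to $x(0)=0$ and $x(2)\in E_1$, where $E_1$ is defined below. The
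zero process satisfies (a) and (b), with $k_S=1$ and $\eps=1/4$. Every trajectory from $0$ ends
at a point $(z,s\psi(z),s)$ with $0\le s\le1$.

Since $r/\varphi(r)$ decreases to $0$ as $r\downarrow0$, there is $\alpha\in C^1[0,1]$ with
$\alpha(0)=\alpha'(0)=0$, $\alpha'>0$ on $(0,1]$, and $\alpha(s)\le s^2\varphi(\alpha(s))$. Put
$\beta(s)=s\varphi(\alpha(s))$. Concavity gives $\beta'/\beta\le1/s+\alpha'/\alpha$ a.e.

For $v\in\R^2$ let $\Sigma(v)$ be the unit circle if $|v|\le1/2$. Otherwise let it be the set
of unit vectors that make an angle of at least $\min\{1,2|v|-1\}$ with $v$. Then $\Sigma$ is
Lipschitz for the Hausdorff distance, say with constant $C$, and $\Sigma(v)=\Sigma(v/|v|)$ for
$|v|\ge1$. Define $\Xi(w,0)=\{0\}$ and $\Xi(w,s)=\alpha(s)\Sigma(w/\beta(s))$ for $0<s\le1$.
The set
\[
E_1=\{(z,w,s):\ 0\le s\le1,\ z\in\Xi(w,s)\}
\]
is closed and contains $0$.

Suppose that $(z,s\psi(z),s)\in E_1$ with $s>0$. Then $|z|=\alpha(s)$, so
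$s\psi(z)/\beta(s)=z/|z|$. Hence $z/|z|\in\Sigma(z/|z|)$, which is false. Thus every admissible
process has $s(2)=0$, and the zero process is a global minimum.

The local Lipschitz constant of $\Xi$ at a point $(w,s)$ with $s>0$ is at most
\[
\alpha'(s)+C\Big(\frac{\alpha(s)}{\beta(s)}+\frac{\alpha(s)}s+\alpha'(s)\Big).
\]
Here we used that $\Sigma(w/\beta(s))$ is locally independent of $s$ where $|w|>\beta(s)$. The
bound tends to $0$ as $s\downarrow0$, and $\Xi$ is continuous at $s=0$. So the Lipschitz
constant of $\Xi$ on $\R^2\times[0,s_0]$ tends to $0$ with $s_0$. It follows that the Clarke
tangent cone to $E_1$ at $0$ contains $\{0\}\times\R^2\times[0,\infty)$. Therefore every
$\zeta\in N^C_{E_1}(0)$ has $\zeta_w=0$ and $\zeta_s\le0$.

Suppose that multipliers as in (c) exist. By (vi), $\mu=0$. By (ii), $q=p$ is constant.
Transversality gives $p_w=0$ and $p_s\ge\lambda_0$. Condition (iii) gives $p_z=0$ from the
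interval $[0,1]$, and $p_s\le0$ from the interval $[1,2]$. Hence $p=0$ and $\lambda_0=0$,
contrary to (i).
\end{proof}

The definition of $\Olsc(t)$ asks for lower semicontinuity in a neighborhood. Lower
semicontinuity at the single point $\xb(t)$, which is hypothesis [H2] of \cite{BdP11}, does not
suffice once [BS] is local.

\begin{proposition}
There is a problem $(P)$ with $f=u$, with $E$ a linear subspace, and with a global minimum
$(\xb,\ub)$, such that the basic hypotheses, {\rm[L]}, {\rm[BS]} and {\rm[H]} hold,
$S(t,\cdot)$ is lower semicontinuous at $\xb(t)$, and {\rm(i)--(vi)} cannot be satisfied with
$\Omega(t)=S(t,\xb(t))$.
\end{proposition}

\begin{proof}
On $[0,2]$ take $x=(z,s)\in\R^2$, $\dot x=u\in\R^2$ and $h=-1$. Minimize $-s(2)$ subject to
$x(0)=0$, $z(2)=0$ and
\[
S(t,x)=\begin{cases}[-1,1]\times\{0\}&t\le1,\\
\{0\}\cup\{(u_1,1):\ u_1^2=s^2,\ u_1z\ge0\}&t>1.\end{cases}
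\]
The stated hypotheses hold for the zero process, with $k_S=1$ and $\eps=1/2$.

Along any admissible process $z\dot z\ge0$ on $[1,2]$, so $z=0$ there. Hence $u_1=0$ and
$s\dot s=0$ almost everywhere on $[1,2]$, which gives $s(2)=0$. The zero process is thus a
global minimum.

As before, $\mu=0$ and $p$ is constant. Condition (iv) gives $p_s=\lambda_0$, while (iii) gives
$p_z=0$ and $p_s\le0$. This contradicts (i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBV13} P. Bettiol, A. Boccia and R. B. Vinter,
\emph{Stratified necessary conditions for differential inclusions with state constraints},
SIAM J. Control Optim. \textbf{51} (2013), 3903--3917.

\bibitem{BV24} P. Bettiol and R. B. Vinter,
\emph{Principles of Dynamic Optimization}, Springer, 2024.

\bibitem{BdP11} M. H. A. Biswas and M. d. R. de Pinho,
\emph{A nonsmooth maximum principle for optimal control problems with state and mixed
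constraints -- convex case}, arXiv:1303.2486.

\bibitem{BdP15} M. H. A. Biswas and M. d. R. de Pinho,
\emph{A maximum principle for optimal control problems with state and mixed constraints},
ESAIM Control Optim. Calc. Var. \textbf{21} (2015), 939--957.

\bibitem{BdPV16} A. Boccia, M. d. R. de Pinho and R. B. Vinter,
\emph{Optimal control problems with mixed and pure state constraints},
SIAM J. Control Optim. \textbf{54} (2016), 3061--3083.

\bibitem{Bre07} A. Bressan,
\emph{On the intersection of a Clarke cone with a Boltyanskii cone},
SIAM J. Control Optim. \textbf{45} (2007), 2054--2064.

\bibitem{Cla83} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{Cla05} F. H. Clarke, \emph{Necessary conditions in dynamic optimization},
Mem. Amer. Math. Soc. \textbf{173} (2005), no. 816.

\bibitem{CdP10} F. H. Clarke and M. d. R. de Pinho,
\emph{Optimal control problems with mixed constraints},
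SIAM J. Control Optim. \textbf{48} (2010), 4500--4524.

\bibitem{CK02} A. \'Cwiszewski and W. Kryszewski,
\emph{Equilibria of set-valued maps: a variational approach},
Nonlinear Anal. \textbf{48} (2002), 707--746.

\bibitem{Fry83} A. Fryszkowski,
\emph{Continuous selections for a class of non-convex multivalued maps},
Studia Math. \textbf{76} (1983), 163--174.

\bibitem{Iof19} A. D. Ioffe,
\emph{On generalized Bolza problem and its application to dynamic optimization},
J. Optim. Theory Appl. \textbf{182} (2019), 285--309.

\bibitem{Iof19b} A. D. Ioffe,
\emph{Towards the theory of strong minimum. A view from variational analysis},
arXiv:1904.10647.

\bibitem{Iof24} A. D. Ioffe,
\emph{Maximum principles for optimal control problems with differential inclusions},
SIAM J. Control Optim. \textbf{62} (2024).

\bibitem{LY16} A. Li and J. J. Ye,
\emph{Necessary optimality conditions for optimal control problems with nonsmooth mixed state
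and control constraints}, arXiv:1512.00953.

\bibitem{RW98} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis},
Springer, 1998.

\bibitem{Sio58} M. Sion, \emph{On general minimax theorems},
Pacific J. Math. \textbf{8} (1958), 171--176.

\bibitem{Sus94} H. J. Sussmann,
\emph{A strong version of the {\L}ojasiewicz maximum principle},
in Optimal Control of Differential Equations (N. H. Pavel, ed.), Marcel Dekker, 1994.

\bibitem{Sus05} H. J. Sussmann,
\emph{A very non-smooth maximum principle with state constraints},
Proc. 44th IEEE Conference on Decision and Control, 2005.

\bibitem{Sus06} H. J. Sussmann,
\emph{On the validity of the transversality condition for different concepts of tangent cone to
a set}, Proc. 45th IEEE Conference on Decision and Control, 2006.

\bibitem{Vin00} R. B. Vinter, \emph{Optimal Control}, Birkh\"auser, 2000.

\bibitem{War72} J. Warga, \emph{Optimal Control of Differential and Functional Equations},
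Academic Press, 1972.

\end{thebibliography}

\end{document}
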